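\documentclass[12pt]{amsart}
\usepackage[english]{babel}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title[Variable Support Observability]
{Variable Support Observability for the Wave Equation: A Wronskian Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet wave equation in a bounded domain, convex or of class $C^2$, observed on the part of the boundary which faces away from a moving point. For a point taking finitely many successive positions, Agresti, Andreucci and Loreti proved observability whenever the time exceeds the length of the path plus the largest distances from its two ends to points of the domain.\\
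We give a shorter proof, which applies unchanged to all paths of bounded variation. It rests on the Wronskian of a solution and its derivative along space-time dilations, and it needs neither Rellich's calculation nor the equipartition identity.
\end{abstract}

\maketitle

\section{INTRODUCTION}
\label{s:intro}
A wave can be steered by a boundary control exactly when the energy of every free wave can be estimated from its normal derivative on the support of the control. For a fixed support, estimates of this kind were obtained with multipliers by Ho \cite{Ho} and Lions \cite{Lions}, and Komornik \cite{Kom89,KomBook} gave a constructive proof with the improved time. For the microlocal theory in smooth domains see \cite{BLR} and, for moving supports, \cite{LLTT}.

Agresti, Andreucci and Loreti \cite[Theorem 2.1]{AAL} carried the multiplier method over to supports which switch finitely many times. They also treated supports generated by a curve, under a convergence assumption on approximating partitions; see \cite[Theorem 3.1]{AAL} and \cite[Theorem 1.13]{AAL2}. An extension to bounded variation is in \cite[Theorem 5.3]{AAL2}.

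In this paper we give one short proof of the switching theorem and of the theorem for curves, with the same times and with no assumption on partitions. The starting point is that, if $u$ solves the wave equation, so does $t u_t+(x-\xi)\cdot\nabla u$. Hence the Wronskian of the two changes only through the boundary. This Wronskian equals $t$ times the energy, up to a bounded error, and it is affine in $\xi$. The theorems follow by letting $\xi$ move.

Pairing a solution with its image under a symmetry is a known way of producing conservation laws \cite{AB}, and the law attached to dilations is classical \cite{Morawetz}. Green's formula with the spatial field $x\cdot\nabla$ goes back to the study of eigenfunctions \cite{Rellich,HT}. It is applied to waves observed on a fixed set in \cite{CS,GLM}, which are the arguments closest to ours. The final estimates, in Lemma \ref{l:est}, are those of \cite{Kom89} and \cite{AAL}. What we contribute is the shorter route, which is compared with the earlier ones in Subsection \ref{ss:role}.

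We use the following notation.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\geq1$, is a bounded domain, convex or of class $C^2$. Its surface measure is $d\Gamma$ and its outer unit normal, defined almost everywhere, is $\nu$.
\item $(\cdot,\cdot)$ and $\norm{\cdot}$ are the scalar product and the norm of $L^2(\Omega)$. Functions are real valued; complex solutions are split into real and imaginary parts.
\item For $\xi\in\R^d$ we put
\[
R(\xi)=\max_{x\in\overline\Omega}|x-\xi|\,,\qquad
\Gamma_\xi=\{x\in\partial\Omega\;|\;(x-\xi)\cdot\nu>0\}\,.
\]
\end{itemize}
Given $(u_0,u_1)\in H^1_0(\Omega)\times L^2(\Omega)$, let $u$ be the finite energy solution of
\begin{equation}
\label{wave}
\begin{cases}
u_{tt}-\Delta u=0\,, & \text{in }\Omega\times\R\,,\\
u=0\,, & \text{on }\partial\Omega\times\R\,,\\
u=u_0\,,\quad u_t=u_1\,, & \text{at }t=0\,.
\end{cases}
\end{equation}
Its energy $E_0=\frac12(\norm{u_t}^2+\norm{\nabla u}^2)$ does not depend on time.

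\begin{definition}[Exact observability]
Problem \eqref{wave} is exactly observable in time $T$ from a measurable set $\Sigma\subset\partial\Omega\times(0,T)$ if, for some $C>0$ and all data in $H^1_0(\Omega)\times L^2(\Omega)$,
\[
\int_\Sigma|\partial_\nu u|^2\,d\Gamma\,dt\geq CE_0\,.
\]
\end{definition}

We need only the following standard facts, on which \cite{AAL} relies as well. See \cite[Chapters 1--3]{Grisvard} for i) and ii). For iii), which gives a meaning to the definition, see \cite{KomBook}, \cite[Theorem 2.2]{AAL2} or Remark \ref{r:hidden} below.

\begin{proposition}
\label{p:standard}
Let $\Omega$ be as above.
\begin{itemize}
\item[i)] The Dirichlet eigenfunctions of $\Omega$ belong to $H^2(\Omega)\cap H^1_0(\Omega)$.
\item[ii)] If $f\in H^2(\Omega)\cap H^1_0(\Omega)$, then $\nabla f=\nu\,\partial_\nu f$ a.e.\ on $\partial\Omega$. If moreover $g\in H^1(\Omega)$ and $\Delta g\in L^2(\Omega)$, then
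\begin{equation}
\label{green}
(\Delta f,g)-(f,\Delta g)=\int_{\partial\Omega}g\,\partial_\nu f\,d\Gamma\,.
\end{equation}
\item[iii)] For every $T>0$, the map $(u_0,u_1)\mapsto\partial_\nu u$ extends continuously from $H^2$ solutions to a map of $H^1_0(\Omega)\times L^2(\Omega)$ into $L^2(\partial\Omega\times(0,T))$.
\end{itemize}
\end{proposition}

By iii) and density, it is enough to prove observability inequalities when $u_0,u_1$ are finite combinations of eigenfunctions. \emph{In all the proofs we take such data}, so that $u$ is a smooth function of $t$ with values in $H^2(\Omega)\cap H^1_0(\Omega)$.

For $\xi\in\R^d$ let $M_\xi f=(x-\xi)\cdot\nabla f+\frac{d-1}{2}f$. Since the divergence of $(x-\xi)fg$ has zero integral,
\begin{equation}
\label{skew}
(M_\xi f,g)+(f,M_\xi g)=-(f,g)\,,\qquad f,g\in H^1_0(\Omega)\,.
\end{equation}

\begin{lemma}[The Wronskian]
\label{l:W}
For $u$ as above and $\xi\in\R^d$, set
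\[
w=tu_t+M_\xi u\,,\qquad W(t,\xi)=\tfrac12\big[(u_t,w)-(u,w_t)\big]\,.
\]
Then
\begin{align}
\label{flux}
\partial_tW(t,\xi)&=\frac12\int_{\partial\Omega}(x-\xi)\cdot\nu\,|\partial_\nu u|^2\,d\Gamma\,,\\
\label{value}
W(t,\xi)&=tE_0+(u_t,M_\xi u)\,.
\end{align}
\end{lemma}

\begin{proof}
The function $w$ is smooth in $t$ with values in $H^1(\Omega)$, and its trace is $(x-\xi)\cdot\nu\,\partial_\nu u$. It solves the wave equation, because in the sense of distributions
\[
w_{tt}=(t\partial_t+M_\xi+2)u_{tt}\,,\qquad
\Delta w=(t\partial_t+M_\xi+2)\Delta u\,.
\]
In particular $\Delta w\in L^2(\Omega)$. Thus $2\partial_tW=(\Delta u,w)-(u,\Delta w)$, and \eqref{flux} is Green's formula \eqref{green}.

Next, $w_t=t\Delta u+u_t+M_\xi u_t$, so by \eqref{skew}
\[
(u_t,w)=t\norm{u_t}^2+(u_t,M_\xi u)\,,\qquad
-(u,w_t)=t\norm{\nabla u}^2+(M_\xi u,u_t)\,.
\]
Adding these gives \eqref{value}.
\end{proof}

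\begin{remark}
\label{r:hidden}
Proposition \ref{p:standard} iii) also follows from \eqref{green}, as in the commutator argument of \cite{HT}, so that Rellich's calculation is not needed there either. Take a smooth field $h$ on $\overline\Omega$ with $h\cdot\nu\geq1$ a.e.\ \cite[Lemma 1.5.1.9]{Grisvard}, and put $z=h\cdot\nabla u$. Then $\Delta z-z_{tt}=Qu$, where $Q=[\Delta,h\cdot\nabla]$ has order two, and
\[
\frac{d}{dt}\big[(u_t,z)-(u,z_t)\big]
=\int_{\partial\Omega}h\cdot\nu\,|\partial_\nu u|^2\,d\Gamma+(u,Qu)\,.
\]
Move one space derivative onto $u$ in $(u,z_t)$ and in $(u,Qu)$. By Poincar\'e's inequality all three scalar products are at most $CE_0$ in absolute value. Integration over $(0,T)$ gives the required bound.
\end{remark}

\section{ALTERNATING OBSERVATION}
\label{s:alternating}
Fix times $0=t_{-1}<t_0<\dots<t_N=T$ and arbitrary points $x_0,\dots,x_N\in\R^d$. The observation set is
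\begin{equation}
\label{Sigma}
\Sigma=\bigcup_{i=0}^N\Gamma_{x_i}\times(t_{i-1},t_i)\,.
\end{equation}
The next statement is \cite[Theorem 2.1]{AAL}, with the constant found in its proof.

\begin{theorem}[Alternating observability]
\label{t:alt}
Let $\Omega$ be a bounded domain, convex or of class $C^2$, and let
\[
T_*=R(x_0)+\sum_{i=0}^{N-1}|x_{i+1}-x_i|+R(x_N)\,,\qquad R_*=\max_iR(x_i)\,.
\]
For $\Sigma$ as in \eqref{Sigma}, every finite energy solution of \eqref{wave} satisfies
\begin{equation}
\label{obs}
R_*\int_\Sigma|\partial_\nu u|^2\,d\Gamma\,dt\geq2(T-T_*)E_0\,.
\end{equation}
Hence \eqref{wave} is exactly observable from $\Sigma$ if $T>T_*$.
\end{theorem}

\begin{proof}
Let $\varphi(0)=x_0$ and $\varphi=x_i$ on $(t_{i-1},t_i]$. The total variation of $\varphi$ is $L=\sum_i|x_{i+1}-x_i|$. By \eqref{value},
\[
W(t,\xi)=W(t,0)-\xi\cdot P(t)\,,\qquad P(t)=\int_\Omega u_t\nabla u\,dx\,.
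\]
The weight $(x-\varphi(t))\cdot\nu$ is at most $R_*$ on $\Sigma$, and it is nonpositive almost everywhere else. Therefore \eqref{flux} and an integration by parts give
\begin{align*}
\frac{R_*}{2}\int_\Sigma|\partial_\nu u|^2\,d\Gamma\,dt
&\geq\int_0^T\big(\partial_tW(t,0)-\varphi(t)\cdot P'(t)\big)\,dt\\
&=W(T,\varphi(T))-W(0,\varphi(0))+\int_0^TP\cdot d\varphi\,.
\end{align*}
The Stieltjes integral here is just $\sum_{i<N}P(t_i)\cdot(x_{i+1}-x_i)$. By Lemma \ref{l:est} below, the last line is at least
\[
\big(T-R(\varphi(T))-R(\varphi(0))-L\big)E_0=(T-T_*)E_0\,.\qedhere
\]
\end{proof}

\begin{lemma}
\label{l:est}
For all $t$ and $\xi$,
\[
|W(t,\xi)-tE_0|\leq R(\xi)E_0\,,\qquad |P(t)|\leq E_0\,.
\]
\end{lemma}

\begin{proof}
By \eqref{skew} we have $(M_\xi u,u)\leq0$, whence
\[
\norm{M_\xi u}^2\leq\big(M_\xi u,(x-\xi)\cdot\nabla u\big)
\leq R(\xi)\norm{M_\xi u}\norm{\nabla u}\,.
\]
So $\norm{M_\xi u}\leq R(\xi)\norm{\nabla u}$. In view of \eqref{value}, both claims follow from the Cauchy--Schwarz inequality and $\norm{u_t}\norm{\nabla u}\leq E_0$.
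\end{proof}

\subsection{The role of the term $tu_t$}
\label{ss:role}
Integrated in time, Lemma \ref{l:W} yields the classical multiplier identity, \cite[Lemma 1.8]{AAL}. Its usual proof has three parts.
\begin{itemize}
\item The product of $u_{tt}$ and $(x-\xi)\cdot\nabla u$ is integrated by parts in time and in space.
\item The product of $\Delta u$ and $(x-\xi)\cdot\nabla u$ is integrated by parts, the second derivatives are rearranged into a divergence, and two boundary terms are combined. This is Rellich's calculation.
\item The remaining interior term $\frac{d-1}{2}\iint(u_t^2-|\nabla u|^2)$ is removed by using $u$ as a second multiplier. This is the equipartition identity.
\end{itemize}
In \cite{CS} and \cite{GLM} Green's formula takes the place of the second part. However, $(x-\xi)\cdot\nabla u$ does not solve the wave equation, and an interior term survives. It is treated by a further space-time integration by parts in \cite{CS}, and through a double eigenfunction expansion in \cite{GLM}.

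Adding $tu_t$ changes nothing on the boundary and produces an exact solution. No interior term arises, and Lemma \ref{l:W} involves no integration in time. The energy appears by itself, as half the Wronskian of $u$ and $u_t$. Formula \eqref{skew} then serves both to evaluate $W$ and to estimate it.

\section{VARIABLE OBSERVATION}
Now let $\varphi:[0,T]\to\R^d$ be any map of finite total variation
\[
L(\varphi)=\sup_{0=s_0<\dots<s_n=T}\ \sum_{j=1}^n|\varphi(s_j)-\varphi(s_{j-1})|\,,
\]
and define
\[
\Sigma_\varphi=\{(x,t)\in\partial\Omega\times(0,T)\;|\;(x-\varphi(t))\cdot\nu(x)>0\}\,.
\]
This set is measurable, since $\varphi$ and $\nu$ are.

\begin{theorem}[Variable support observability]
\label{t:var}
Let $\Omega$ be a bounded domain, convex or of class $C^2$, and let $L(\varphi)<\infty$. Then \eqref{obs} holds for every finite energy solution of \eqref{wave}, with $\Sigma=\Sigma_\varphi$ and
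\[
T_*=R(\varphi(0))+L(\varphi)+R(\varphi(T))\,,\qquad
R_*=\sup_{0\leq t\leq T}R(\varphi(t))\,.
\]
Hence \eqref{wave} is exactly observable from $\Sigma_\varphi$ if $T>T_*$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{t:alt} used $\varphi$ only through the relations
\[
\int_0^T\varphi\cdot P'\,dt=\big[\varphi\cdot P\big]_0^T-\int_0^TP\cdot d\varphi\,,\qquad
\Big|\int_0^TP\cdot d\varphi\Big|\leq L(\varphi)\max_{[0,T]}|P|\,.
\]
They hold for the Riemann--Stieltjes integral whenever $P$ is of class $C^1$ and $L(\varphi)<\infty$.
\end{proof}

If $\varphi$ is continuous and piecewise differentiable, with integrable derivative, then $L(\varphi)=\int_0^T|\varphi'|\,dt$. We thus recover \cite[Theorem 3.1]{AAL}, with no need to check its hypothesis on approximating partitions.

\section{APPLICATIONS}
By the Hilbert uniqueness method \cite{Lions}, used as in \cite{AAL,AAL2}, Theorems \ref{t:alt} and \ref{t:var} give, for $T>T_*$, exact controllability in $L^2(\Omega)\times H^{-1}(\Omega)$ with Dirichlet controls in $L^2(\Sigma)$. As an example, we treat switching and rotating supports on the sphere together.

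\begin{corollary}[Ball case]
Let $\Omega$ be the unit ball of $\R^d$, let $\rho>0$, and let $\theta:[0,T]\to\partial\Omega$ have finite total variation. If
\[
T>2(1+\rho)+\rho L(\theta)\,,
\]
then \eqref{wave} is exactly observable from
\[
\Sigma=\{(x,t)\in\partial\Omega\times(0,T)\;|\;x\cdot\theta(t)<1/\rho\}\,.
\]
\end{corollary}

\begin{proof}
Take $\varphi=\rho\theta$ in Theorem \ref{t:var}. Then $\nu(x)=x$ and $R(\varphi(t))=1+\rho$.
\end{proof}

Let $d=2$ and $\rho=\sqrt2$, so that three quarters of the circle are observed at each time. If $\theta$ switches $N$ times between the points $(1,\pm1)/\sqrt2$, the condition reads $T>2+2\sqrt2+2N$. If $\theta$ makes a quarter turn, it reads $T>2+2\sqrt2+\pi/\sqrt2$. These are the times in \cite[Corollaries 4.3 and 4.5]{AAL}.

\section{CONCLUSIONS}
In a bounded domain, convex or of class $C^2$, the observability theorems of \cite{AAL} follow from three properties of the Wronskian $W(t,\xi)$:
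\begin{itemize}
\item as time passes, it can increase only through $\partial_\nu u$ on $\Gamma_\xi$;
\item it stays within $R(\xi)E_0$ of $tE_0$;
\item a displacement of $\xi$ changes it by at most $E_0$ times the distance covered.
\end{itemize}
Along a path $\varphi$ of bounded variation, $W$ must therefore gain at least $(T-R(\varphi(0))-R(\varphi(T)))E_0$. The motion of the point accounts for at most $L(\varphi)E_0$ of this gain, and the rest has to come from the observed part of the boundary.

\end{document}
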